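# Uniformly Better Models in Kernel Model Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel test of relative goodness of fit may favour one model at some test locations and its rival at others. We ask when one model is at least as good at every location and every bandwidth. For bounded data and Gaussian kernels with one bandwidth per coordinate, we give the complete answer in every dimension: the only mechanisms are mixing with the data distribution, a common product factor, and mirror symmetry. Under a mild condition on one model, only mixing remains. Against every rival not related to that model by mixing, the Rel-UME test with optimized locations eventually declares each model better than the other. The proofs rest on a new uniqueness theorem for zero crossings. An explicit "curved mirror" shows that the classification fails for Gaussian tails.

## 1 Introduction

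Generative models are seldom exactly right, so it is often more useful to compare two of them than to test either one. Given models $P,Q$ and a data distribution $R$, Bounliphone et al. (2016) compare the maximum mean discrepancies of the models from $R$. Jitkrittum et al. (2018) made this comparison local. Their Rel-UME and Rel-FSSD tests evaluate the witness functions of the two models at a few test locations, which can be optimized to show where one model is ahead. Zhou et al. (2026) study a related local comparison of predictors.

Jitkrittum et al. remark that one model is unlikely to beat another in every respect, and that different locations can give opposite verdicts. This raises a question: *exactly when is one model better everywhere?* The answer determines what the optimized test is testing, because a single favourable location eventually leads to rejection. An analogous notion of dominance over a class of scores is used in forecasting (Ehm et al., 2016). We know of no corresponding result for kernel tests.

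If $Q$ is better everywhere, its witness must vanish wherever the witness of $P$ does. One does not expect this of two unrelated models. The difficulty is to rule out a model $Q$ designed for the purpose. The closest earlier work therefore concerns the recovery of a signal from its zero crossings. Yuille and Poggio (1985) treat generic polynomial signals. Curtis and Oppenheim (1987) require an irreducibility condition, and Hummel and Moniot (1989) also use the gradient along the zero set. Allen and Kon (2014, Theorem 8) prove that a function on the line is determined up to a constant by the zero sets of its Gaussian smoothings, provided its second antiderivative decays exponentially. For $P-R$, that hypothesis forces the model to have the correct mean. Their argument also uses several zero curves, whereas a witness may have only one.

In this work, we show that an arbitrarily small piece of one zero hypersurface determines a compactly supported signed measure up to a constant, with two explicit kinds of exception. No moment, smoothness or genericity condition is needed. On the line, the only exceptional zero curves are straight. From this we classify the uniformly better models, and derive the consequence for Rel-UME stated in the abstract. In dimension $d\ge2$ we vary the bandwidths of the coordinates separately. We do not classify the larger set of pairs for which dominance holds only over isotropic kernels.

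## 2 Measures of Local Goodness of Fit

**The Witness Function.** For $\sigma\in(0,\infty)^d$, let
$$k_\sigma(y,v):=\exp\Big(-\sum_{j=1}^d\frac{(y_j-v_j)^2}{2\sigma_j^2}\Big).$$
This is the isotropic Gaussian kernel after a change of units in each coordinate. It was used for model criticism by Sutherland et al. (2017). The witness of a finite real signed measure $\mu$ is $w_\mu(v,\sigma):=\int k_\sigma(y,v)\,d\mu(y)$.

**The Rel-UME Test.** Given locations $V=(v_1,\dots,v_J)$, set $U_P^2:=J^{-1}\sum_i w_{P-R}(v_i,\sigma)^2$ and $S:=U_P^2-U_Q^2$. Rel-UME tests $S\le0$. It declares $Q$ better when $\sqrt n\,\hat S$ exceeds a normal quantile times $\hat s$. Here $\hat S$ is the unbiased estimate of $S$ from samples of size $n$, and $\hat s^2$ is the plug-in estimate of its asymptotic variance. The *optimized test* first chooses $(\sigma,V)$ to maximize $\hat S/(\gamma+\hat s)$ on independent training data, for a fixed $\gamma>0$.

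**Uniformly Better Models.** Write $\nu\preceq\mu$ if $|w_\nu(v,\sigma)|\le|w_\mu(v,\sigma)|$ for all $v$ and $\sigma$. We call $Q$ *uniformly better* than $P$ if $Q-R\preceq P-R$, so ties are allowed. Equivalently, $U_Q^2\le U_P^2$ for every choice of locations and bandwidths.

## 3 Results: Mixtures, Factors and Mirrors

**Common Factors.** Two measures $\mu,\nu$ have a *common factor* if $\mu=\rho\otimes\alpha$ and $\nu=\rho\otimes\beta$, where $\rho$ is a signed measure on $\mathbb R^I$ for a nonempty set $I$ of coordinates. A measure on $\mathbb R^\emptyset$ is a number. Thus $I=\{1,\dots,d\}$ means that $\mu$ and $\nu$ are proportional.

**Mirrors.** A *mirror* consists of a nonempty set $I$ of coordinates, a centre $m\in\mathbb R^I$, a unit vector $\omega\in\mathbb R^I$ with no zero entry, and a *tilt* $c\in\mathbb R$. A measure $\mu$ is *odd* in the mirror if

- it is concentrated on $\{y:\ y_I=m+s\omega,\ s\in\mathbb R\}$, and
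- $e^{-cs}\mu$ changes sign under the map $s\mapsto-s$ that fixes the coordinates outside $I$.

The *front* of the mirror is the half-space $\{\omega\cdot(y_I-m)>0\}$. If $\mu\neq0$ has a density, $I$ must be a single coordinate.

**Theorem 1** (Classification). *Let $\mu\ne0$ and $\nu$ be compactly supported signed measures on $\mathbb R^d$. Then $\nu\preceq\mu$ if and only if there are a possibly empty set $I_0$ of coordinates and factorizations $\mu=\rho\otimes\alpha$, $\nu=\rho\otimes\beta$, with $\rho$ on $\mathbb R^{I_0}$, such that*

1. *$\alpha$ and $\beta$ are both odd in each of $L\ge0$ mirrors on pairwise disjoint sets of the remaining coordinates, and*
2. *$|\beta|\le\alpha$ on the intersection of the fronts (the whole space if $L=0$).*

All proofs are in the supplement. For $\mu=P-R$ and $\nu=Q-R$, the case $I_0=\{1,\dots,d\}$ reads
$$Q=R+t(P-R) \tag{1}$$
with $|t|\le1$. For $t\ge0$, $Q$ is a mixture of $P$ and the data distribution. For $t<0$, the data distribution is a mixture of the two models, with at least half the weight on $Q$.

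**Both Models Win.** A simple condition on $P$ alone removes the other cases, even when the kernel is held fixed.

**Theorem 2** (Opposite verdicts). *Let $P,Q,R$ be compactly supported. Assume that every coordinate has different marginal laws under $P$ and $R$, and that $P-R$ is not concentrated on a line. Suppose that (1) holds for no real $t$. Then for Lebesgue-almost every $\sigma$ there are locations $v,v'$ with*
$$w_{Q-R}(v,\sigma)=0\ne w_{P-R}(v,\sigma),\qquad w_{P-R}(v',\sigma)=0\ne w_{Q-R}(v',\sigma).$$
*Optimize the $J$ locations over a closed ball containing $v,v'$, and the bandwidths over a compact set containing $\sigma$. As the training and test samples grow, Rel-UME rejects with probability tending to one for both orderings of the models.*

So the only models uniformly better than such a $P$ are those in (1) with $|t|\le1$. Moreover, $P$ wins against every $Q$ off the line (1), however close $Q$ is to $R$. These rejections are not type-I errors, since each is correct at the selected locations. They identify where a model is better, but cannot be used to rank the models.

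**Shared Zeros.** Both theorems follow from a local uniqueness result. A *hypersurface* is a nonempty connected real-analytic submanifold of codimension one. It may be arbitrarily small.

**Theorem 3** (Shared zeros). *Let $\mu\neq0$ and $\nu$ be finite signed measures with no common factor. Suppose that $w_\mu$ and $w_\nu$ vanish on a hypersurface $\Sigma$ in $(v,\sigma)$-space.*

*(a) On some open piece of $\Sigma$, every section at fixed $\sigma$ lies in a hyperplane.*

*(b) If $\mu$ and $\nu$ are compactly supported, they are odd in a common mirror, and $c+\sum_{j\in I}\omega_j(v_j-m_j)/\sigma_j^2=0$ on $\Sigma$.*

On the line, part (b) says that any arc of zero crossings which is not straight in the $(v,\sigma^2)$-plane determines a compactly supported measure up to a constant.

Part (a) needs no tail assumption. Suppose that $P-R$ is not a product across any split of the coordinates, and that for some $\sigma$ the zero set of its witness has a regular point with nonzero second fundamental form. This curvature persists nearby. Hence, for unbounded data too, every uniformly better $Q$ has the form (1).

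## 4 Examples

**1. Rel-UME on the Line.** Let $d=1$, let the three distributions be compactly supported, and let $P\neq R$. Then $Q$ is uniformly better than $P$ exactly in two cases:

- (1) holds with $|t|\le1$;
- $P-R$ and $Q-R$ are antisymmetric about the same point $m$, $P-R$ has one sign on $(m,\infty)$, and $|Q-R|\le|P-R|$.

Indeed, when $I_0=\emptyset$, the zero total mass of $P-R$ excludes $L=0$. It also forces $c=0$, by formula (3) below at $a=b=0$. An instance of the second case is $r=1/2$, $p=(1+y)/2$, $q=(1+y^3)/2$ on $[-1,1]$.

**2. Rel-FSSD on the Line.** Let $p\ne r$ and $q$ be positive $C^1$ densities on a bounded open interval. Assume that $r$ tends to zero at the endpoints, and that $r'$, $r(\log p)'$ and $r(\log q)'$ are integrable. Put $\ell_p:=(\log(p/r))'$. Integration by parts shows that the Stein witness $\mathbb E_{z\sim r}[k_\sigma(z,v)(\log p)'(z)+\partial_zk_\sigma(z,v)]$ equals $w_\mu$ for $d\mu=r\ell_p\,dz$. By Theorem 1, $q$ is uniformly better than $p$ for Rel-FSSD exactly in three cases:

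- $q\propto p^tr^{1-t}$ with $|t|\le1$;
- $p/r$ is monotone and $|\ell_q|\le|\ell_p|$;
- $r\ell_p$ and $r\ell_q$ are odd in a common mirror, $p/r$ is monotone on its front, and $|\ell_q|\le|\ell_p|$.

Geometric mixtures replace arithmetic ones. The second case has no analogue for Rel-UME on the line.

**3. The Problems of Jitkrittum et al.** Their Figures 1(a) and 1(b) and their CIFAR-10 experiment satisfy (1), with $t=-1$, $-3/7$ and $0$ respectively. Their mean shift problem has $P=\mathcal N(e_1/2,\mathrm{Id})$, $Q=\mathcal N(e_1,\mathrm{Id})$ and $R=\mathcal N(0,\mathrm{Id})$, and serves as a case where the null holds. At $v=e_1/2$, however, $w_{Q-R}=0<w_{P-R}$. The last paragraph of Section C.3, which does not use bounded support, applies. With enough data, optimizing over any compact set containing this location leads the test to declare the more distant model better.

**4. A Curved Mirror.** Let $\epsilon=e^{-2}/8$. For $l=1,2$ define
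$$f_l(y):=\operatorname{sgn}(y)\,e^{\epsilon y-ly^2}\sum_{0\le j\le y^2}\frac{(-\epsilon e^{l}y)^j}{j!}.$$
Let $r$ be the standard normal density, $p=r+\eta f_1$ and $q=r+\eta\delta f_2$, with $\eta,\delta>0$ small. Section D shows that $p$ and $q$ are densities, that $Q$ is uniformly better than $P$, and that (1) fails. Both witnesses vanish exactly on the curve $v=\epsilon\sigma^2(e^{-1/(2\sigma^2)}-1)$. This curve is not straight, so there is no mirror. Thus Theorems 1 and 3(b) fail if compact support is weakened to Gaussian tails.

**5. Isotropic Kernels.** Let $\mu,\nu$ be antisymmetric about an arbitrary hyperplane, with $|\nu|\le\mu$ on one side. After a rotation, Theorem 1 gives $|w_\nu|\le|w_\mu|$ whenever $\sigma_1=\dots=\sigma_d$. For an oblique hyperplane, this is compatible with the hypotheses of Theorem 2. The exceptional null set of bandwidths therefore cannot be removed.

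---

# Supplementary

## A A Transform of the Witness Function

For a finite signed measure $\lambda$, define
$$F_\lambda(a,b):=\int e^{a\cdot y+b\cdot y^2}\,d\lambda(y),\qquad y^2:=(y_1^2,\dots,y_d^2).$$
This function is analytic on $\Omega:=\mathbb R^d\times(-\infty,0)^d$ and entire in $a$. It is entire in $(a,b)$ if $\lambda$ has compact support. With $a_j=v_j/\sigma_j^2$ and $b_j=-1/(2\sigma_j^2)$, the witness $w_\lambda$ equals $F_\lambda$ times a positive factor independent of $\lambda$. We therefore work with $F_\lambda$.

A subscript $j$ on a scalar function of $(a,b)$ denotes $\partial/\partial a_j$. Every transform satisfies $d$ heat equations,
$$F_{b_j}=F_{jj},\qquad j=1,\dots,d. \tag{2}$$
If $\lambda\ne0$, then $F_\lambda(\cdot,b)\not\equiv0$ for every $b$, by Fourier uniqueness.

For a mirror $M$, put $\phi_M(a,b):=c+\sum_{j\in I}\omega_j(a_j+2b_jm_j)$. Suppose $\lambda$ is odd in several mirrors on disjoint sets of coordinates, and let $O$ be the intersection of their fronts. Pairing each point with its reflections gives
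$$F_\lambda(a,b)=\int_O\prod_M\big(1-e^{-2s_M\phi_M(a,b)}\big)\,e^{a\cdot y+b\cdot y^2}\,d\lambda(y), \tag{3}$$
where $s_M>0$ is the coordinate along the line of $M$.

**Lemma 4** (Zeros are simple). *If $F=F_\lambda$ and $\nabla_aF$ vanish on a hypersurface $\Sigma\subset\Omega$, then $\lambda=0$.*

*Proof.* Suppose $\lambda\neq0$. Locally $\Sigma=\{\phi=0\}$ with $d\phi\ne0$. If $\nabla_a\phi\equiv0$ on $\Sigma$, then $F(\cdot,b)$ vanishes on an open set for some $b$, which is impossible. So we may assume $\phi_j\ne0$ for some $j$. Write $F=\phi^ku$ with $u\not\equiv0$ on $\Sigma$. The hypothesis gives $k\ge2$. Then $F_{jj}=k(k-1)\phi^{k-2}\phi_j^2u+O(\phi^{k-1})$, while $F_{b_j}=O(\phi^{k-1})$. This contradicts (2). ∎

## B Shared Zeros on the Line

In this section $d=1$, all measures are compactly supported, and $a,b$ are complex. We show that a shared zero curve can neither branch nor escape to infinity. It is therefore the graph of an entire function, which we prove is affine. We write $D(z,r)$ for an open disc.

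We use Schur's theorem (Schur, 1931): the Hermite polynomials $He_N$, $N\ge3$, are irreducible over $\mathbb Q$ once the factor $x$ is removed in odd degree. Consecutive Hermite polynomials have no common root, and $He_2$ has rational roots. It follows that *Hermite polynomials of different degrees have no common nonzero root*. The Hermite profile of a multiple zero is classical (see Angenent, 1988). Allen and Kon compare Hermite roots in a similar way at infinite bandwidth.

**Lemma 5** (No branching). *Let $F,G$ be linearly independent transforms. Near any non-isolated common zero, their common zero set is the graph of a holomorphic function $a=A(b)$.*

*Proof.* Move the point to the origin; only (2) will be used. Subtracting a multiple of $F$ from $G$, we may assume that $F(\cdot,0)$ and $G(\cdot,0)$ vanish at $0$ to different finite orders $N,N'\geq1$. By (2), $t^{-N}F(t\xi,-t^2/2)$ is holomorphic in $(t,\xi)$, and at $t=0$ it is a nonzero multiple of $He_N(\xi)$. The roots of $He_N$ are simple, so they continue to $N$ holomorphic functions $\xi(t)$. By Hurwitz's theorem, for small $t\ne0$ the points $t\xi(t)$ are all the zeros of $F(\cdot,-t^2/2)$ near $0$. The same holds for $G$ with $He_{N'}$.

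By Schur's theorem, common zeros with small $t\neq0$ can lie only on the branches with $\xi(0)=0$. Uniqueness of such a branch gives $\xi(-t)=-\xi(t)$. Hence $t\xi(t)$ is a holomorphic function of $b=-t^2/2$. The two functions obtained from $F$ and $G$ agree on a sequence tending to $0$, so they coincide. ∎

**Lemma 6** (No escape). *Let $F=F_\mu$ with $\mu\neq0$. Let $A$ be holomorphic on a disc $D$, with $F(A(b),b)=0$, and let $b_0\in\partial D$. Then $A(b)$ does not tend to $\infty$ as $b\to b_0$ in $D$.*

*Proof.* We first find $c_0>0$ with the following property:

($*$) For $|a_1|\ge1$ and $0<\theta\le1$, the disc $D(a_1,\theta|a_1|)$ contains a point $a$ such that $F(a,b)\ne0$ whenever $|b-b_0|<c_0\theta^2$.

The function $f:=F(\cdot,b_0)$ is nonzero and of exponential type. Let $\zeta_i$ be its zeros, put $r=|a_1|$, and let $C$ denote constants depending only on $f$. By Jensen's formula, at most $Cr$ zeros lie in $D(0,4r)$. Put $Z(a):=\sum_{|\zeta_i|<4r}|a-\zeta_i|^{-1}$. For $|a|\le2r$,
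$$|f'(a)/f(a)|\le C+Z(a),\qquad\sum_i|a-\zeta_i|^{-2}\le C+Z(a)^2.$$
The first bound is the differentiated Poisson–Jensen formula on $D(0,4r)$. The second uses $\sum_{|\zeta_i|\ge4}|\zeta_i|^{-2}<\infty$.

The mean of $|a-\zeta|^{-1}$ over a disc of radius $\theta r$ is at most $2/(\theta r)$. So some $a\in D(a_1,\theta r)$ has $Z(a)\le C/\theta$. Hadamard's factorization gives
$$\frac{f(a+z)}{f(a)}=e^{zf'(a)/f(a)}\prod_i(1+x_i)e^{-x_i},\qquad x_i:=\frac z{a-\zeta_i}.$$
Since $|(1+x)e^{-x}|\le e^{|x|^2/2}$, the modulus of this ratio is at most $e^{\Lambda|z|+\Lambda^2|z|^2}$, where $\Lambda=C/\theta$.

For a standard normal $X$ and complex $\tau$, we have $F(a,b_0+\tau)=\mathbb Ef(a+\sqrt{2\tau}X)$. Thus, for $|\tau|\le1/(8\Lambda^2)$,
$$|F(a,b_0+\tau)/f(a)|\le K:=\mathbb Ee^{|X|/2+X^2/4}<\infty.$$
The ratio equals $1$ at $\tau=0$. By the Schwarz lemma, it has no zero in $|\tau|<1/(8\Lambda^2(K+1))$. This proves ($*$).

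Now suppose $A\to\infty$ at $b_0$. On the intersection of $D$ with a small disc about $b_0$, we have $|A|\geq1$, and $g:=\log A$ is holomorphic. Let $b_s$ be the point at distance $s$ from $b_0$ on the radius of $D$ ending at $b_0$. For small $s$, put $\theta=\sqrt{2s/c_0}\le1/2$.

By ($*$), the set $A(D(b_s,s))$ contains no disc $D(a_1,\theta|a_1|)$. Hence $g(D(b_s,s))$ contains no disc of radius $2\theta$. By Bloch's theorem, it does contain a disc whose radius is an absolute constant times $s|g'(b_s)|$. Therefore $|g'(b_s)|\le Cs^{-1/2}$. This bound is integrable, so $g(b_s)$ stays bounded as $s\to0$, a contradiction. ∎

**Lemma 7** (Entire zero curves are lines). *If $\mu\ne0$, $A$ is entire and $F_\mu(A(b),b)\equiv0$, then $A$ is affine.*

*Proof.* An affine change of $y$ preserves the statement. So assume $0\in\operatorname{supp}\mu\subset[-1,0]$, and let $\mu$ have total variation one. For $y\in[-1,0]$, writing $A=A(b)$, define
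$$\Phi(y,b):=\int_{x>y}e^{(x-y)(A+b(x+y))}d\mu(x)=-\int_{x\le y}e^{(x-y)(A+b(x+y))}d\mu(x).$$
The two expressions agree by hypothesis. Using the second when $\operatorname{Re}A\ge2|b|$, and the first otherwise, we get
$$|\Phi(y,b)|\le e^{4|y||b|}. \tag{4}$$
Put $\Psi[g](b):=\int_{-1}^0g(y)\Phi(y,b)\,dy$. For every $b$ and every smooth complex-valued $g$,
$$\Psi\big[g'-(A+2by)g\big](b)=\int g\,d\mu. \tag{5}$$
To see this, put $W(y)=e^{Ay+by^2}$. The left side is $\int_{-1}^0(g/W)'(y)\int_{x>y}W\,d\mu\,dy$. Apply Fubini's theorem and $\int W\,d\mu=0$.

*Step 1: $A$ has exponential type zero.* Fix $0<\epsilon<1$. Since $0\in\operatorname{supp}\mu$, (5) shows that $\Psi[g]\not\equiv0$ for some smooth $g$ supported in $(-\epsilon,\epsilon)$. Also
$$A\,\Psi[g]=\Psi[g']-2b\,\Psi[yg]-\int g\,d\mu.$$
By (4), $A$ is a quotient of two entire functions of type at most $4\epsilon$. Its Nevanlinna characteristic thus satisfies $T(r,A)\le8\epsilon r+O(\log r)$. We have $\log\max_{|b|=r}|A|\le3T(2r,A)$ (Hayman, 1964, Chapter 1). As $\epsilon$ is arbitrary, $A$ has type zero.

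*Step 2: $\Theta_k:=\Psi[y^k]$ is bounded where $A$ is large.* Fix $b$ with $|A|>9|b|$. Put $y_*=2\bar A/|A|$ and
$$g(y):=\int_{y_*}^yz^ke^{(y-z)(A+b(y+z))}dz,$$
so that $g'-(A+2by)g=y^k$. Let $y\in[-1,0]$, and let $z$ lie on the segment from $y_*$ to $y$. Then $|z|\le2$, and $y-z$ is a nonnegative multiple of $y-y_*$. Moreover
$$\operatorname{Re}\big[(y-y_*)(A+b(y+z))\big]\le|A|-2|A|+9|b|<0.$$
Hence $|g|\le3\cdot2^k$ on $[-1,0]$. By (5), $|\Theta_k(b)|\le3\cdot2^k$.

*Step 3: Conclusion.* Suppose $A$ is not affine. Taking $g=y^k$ in (5) gives
$$k\Theta_{k-1}-A\Theta_k-2b\Theta_{k+1}=\int y^kd\mu.$$
If all the $\Theta_k$ were constant, linear independence of $1,b,A$ would make them all zero. Then all moments of $\mu$ would vanish, which is impossible. Fix $k$ with $\Theta_k$ nonconstant.

The entire function $B(b):=(A(b)-A(0))/b$ is also nonconstant. Choose $K$ larger than $3\cdot2^k$, $9+|A(0)|$ and $\max_{|b|\le1}|B|$. Then $|B(b)|>K$ implies $|A(b)|>9|b|$. Define
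$$h_1:=\log^+|\Theta_k/K|,\qquad h_2:=\log^+|B/K|.$$
These functions are continuous, nonnegative, nonconstant and subharmonic, and they vanish at $0$. By Step 2, $h_1h_2\equiv0$. For such a pair, the monotonicity formula of Alt, Caffarelli and Friedman (1984) states that
$$r^{-4}\int_{D(0,r)}|\nabla h_1|^2\int_{D(0,r)}|\nabla h_2|^2$$
is nondecreasing in $r$. It is positive for large $r$. Caccioppoli's inequality bounds each integral by $C\sup_{D(0,2r)}h_i^2$. This is $O(r^2)$ for $h_1$ by (4), and $o(r^2)$ for $h_2$ by Step 1. So the displayed quantity tends to zero, a contradiction. ∎

**Proposition 8.** *Near any non-isolated common zero of two linearly independent transforms, their common zero set is the graph of an affine function $a=A(b)$.*

*Proof.* Lemma 5 gives a holomorphic germ $A$. Suppose that its disc of convergence $D$ is bounded, and let $b_0\in\partial D$. By Lemma 6, there is a sequence $b_i\to b_0$ in $D$ with $A(b_i)\to a_0\in\mathbb C$. Lemma 5 at $(a_0,b_0)$ describes the nearby common zeros as the graph of a function $A_0$ on a disc $D_0$ about $b_0$. For large $i$, $A=A_0$ near $b_i$, and hence on the connected set $D\cap D_0$. So $A$ has no singular point on its circle of convergence, which is impossible. Thus $A$ is entire, and Lemma 7 applies. ∎

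## C Proofs

### C.1 Proof of Theorem 3

We may replace $\Sigma$ by a smaller open piece, since analytic identities extend along a connected hypersurface.

*Step 1: Removing inactive coordinates.* Let $F=F_\mu$. Shrink $\Sigma$ so that each $F_j$ is either identically zero or nowhere zero on it. Let $I$ be the set of indices of the second kind. By Lemma 4, $I\ne\emptyset$, so $F$ is a local defining function for $\Sigma$.

For $j\notin I$, the field $\partial_{a_j}$ is tangent to $\Sigma$. Differentiating $F_j=0$ along it gives $F_{jj}=0$ on $\Sigma$. By (2), $\partial_{b_j}$ is tangent as well. So locally $\Sigma=\Sigma_I\times U$, where $U$ is open and $\Sigma_I$ is a hypersurface in the variables $(a_I,b_I)$. It is transverse to $\partial_{a_j}$ for every $j\in I$.

Let $\mathcal L$ be the linear span of the measures $\mu(\cdot\times B)$ and $\nu(\cdot\times B)$ on $\mathbb R^I$, where $B$ ranges over Borel sets in the other coordinates. For fixed $z\in\Sigma_I$, the measure $B\mapsto F_{\mu(\cdot\times B)}(z)$ has a transform that vanishes on $U$, so it is zero. The same holds for $\nu$. Hence every member of $\mathcal L$ has a transform vanishing on $\Sigma_I$.

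If $\mathcal L$ were spanned by one measure, that measure would be a common factor. So $\dim\mathcal L\ge2$. It suffices to prove the conclusions for $\Sigma_I$ and all members of $\mathcal L$. We may therefore assume $I=\{1,\dots,d\}$. If $d=1$, part (a) is immediate, and for (b) we go to Step 4.

*Step 2: The sections are flat.* Let $F,G$ now be the transforms of two independent members of $\mathcal L$. By Lemma 4 and transversality, we may assume that every $F_j$ is nonzero near $\Sigma$. As in the harmonic setting (Logunov and Malinnikova, 2015), we study the ratio $h:=G/F$, which is analytic near $\Sigma$. By (2),
$$h_j=F\,r^{(j)},\qquad r^{(j)}:=\frac{h_{b_j}-h_{jj}}{2F_j}.$$
On $\Sigma$ this gives $h_j=0$ and $F_i\,r^{(j)}=h_{ij}=F_j\,r^{(i)}$. So $r^{(j)}=\kappa F_j$ on $\Sigma$ for a single function $\kappa$. Consequently
$$h_j=0,\qquad h_{b_j}=h_{jj}+2F_jr^{(j)}=3\kappa F_j^2\qquad\text{on }\Sigma. \tag{6}$$
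If $\kappa\equiv0$, then $h$ equals a constant $t$ on $\Sigma$. Then $G-tF=(h-t)F$ vanishes to second order, contrary to Lemma 4. So we may assume that $\kappa$ is nowhere zero.

Write $\Sigma$ as a graph $a_1=\psi(a_2,\dots,a_d,b)$ over a box. By (6), the restriction of $h$ to $\Sigma$ depends only on $b$, and its derivative in $b_j$ is $3\kappa F_j^2$. Hence $\psi_j^2=F_j^2/F_1^2$ depends only on $b$. By continuity, so does $\psi_j$. Therefore $\Sigma$ is defined by
$$\phi(a,b):=\omega(b)\cdot a+\eta(b)=0,$$
where $\omega,\eta$ are real analytic, $\omega_1=1$, and no entry $\omega_j$ vanishes. This proves (a).

*Step 3: The measures lie on a line.* From now on, assume compact support. Let $0\ne\lambda\in\mathcal L$ and $H=F_\lambda$. For each real $b$ in the box, $H(\cdot,b)$ vanishes on the whole complex hyperplane $\Pi_b:=\{\phi(\cdot,b)=0\}$. So $H=\phi u$, with $u$ analytic and entire in $a$. On $\Pi_b$ we have $H_1=u$, $H_{b_j}=\phi_{b_j}u$ and $H_{jj}=2\omega_ju_j$. Thus
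$$u_j=\frac{\phi_{b_j}}{2\omega_j}\,u\qquad\text{on }\Pi_b. \tag{7}$$

By Lemma 4, for all $b$ in some ball there is a real point $a^0\in\Pi_b$ with $u(a^0,b)\ne0$. Each $\phi_{b_j}$ is a real affine function of $a$. Integrating (7) along lines shows that, on $\Pi_b$, $u$ equals $u(a^0,b)$ times the exponential of a real polynomial of degree at most two. Since $H_1$ has exponential type, the degree is at most one.

It follows that $|u|$ is a nonzero constant on $\{a^0+\mathrm i\tau:\ \tau\in\mathbb R^d,\ \tau\perp\omega(b)\}$. On this set $H_{b_j}$ is bounded, being a Fourier transform of a finite measure. So $\phi_{b_j}$ is bounded there too, which means that $\partial_{b_j}\omega$ is parallel to $\omega$. As $\omega_1=1$, we get $\partial_{b_j}\omega=0$. By analyticity, $\omega$ is constant.

Now (7) reads $\nabla_au=m(b)u$ on $\Pi_b$, where the vector $m(b)$ has entries $\eta_{b_j}/(2\omega_j)$. Hence, for $b$ in the ball and $\tau\perp\omega$,
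$$\int e^{\mathrm i\tau\cdot y}\,y_1e^{a^0\cdot y+b\cdot y^2}d\lambda(y)=u(a^0,b)\,e^{\mathrm i\tau\cdot m(b)}.$$
Let $\pi$ be the orthogonal projection onto $\omega^\perp$. By Fourier uniqueness, $\pi m(b)$ is an atom of the image of $|\lambda|$ under $\pi$. There are only countably many atoms, so the analytic function $\pi m(b)$ equals a constant $m^0$. This constant depends only on $\Sigma$.

For $\tau\perp\omega$, the transform of $\tau\cdot(y-m^0)\,\lambda$ is $\phi\,(\tau\cdot\nabla_au-(\tau\cdot m^0)u)$. Both factors vanish on $\Sigma$, so this measure is zero by Lemma 4. Every $\lambda\in\mathcal L$ is therefore concentrated on the line $m^0+\mathbb R\omega$.

*Step 4: The measures are odd.* Rescale $\omega$ to unit length. If $d=1$, take $m^0=0$ and $\omega=1$. Let $\tilde\lambda$ be $\lambda$ written in the coordinate $s$, where $y=m^0+s\omega$. Then
$$F_\lambda(a,b)=e^{a\cdot m^0+b\cdot(m^0)^2}F_{\tilde\lambda}(a',b'),\qquad a':=\sum_j\omega_j(a_j+2b_jm_j^0),\quad b':=\sum_j\omega_j^2b_j.$$
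The map $(a,b)\mapsto(a',b')$ has fibres of codimension two. So the image of $\Sigma$ is connected and contains more than one point.

Apply Proposition 8 to two independent members of $\mathcal L$. An open piece of $\Sigma$, and hence all of $\Sigma$, maps into a line $a'+2m'b'+c=0$. The image contains a real segment, so $m'$ and $c$ are real. Replacing $m^0$ by $m:=m^0+m'\omega$ turns this equation into $a'+c=0$. This is $\phi_M=0$ for the mirror $M=(I,m,\omega,c)$.

For every $\lambda\in\mathcal L$, the integral $\int e^{-cs+b's^2}d\tilde\lambda(s)$ now vanishes on an interval of values of $b'$, and so for all $b'$. Thus $e^{-cs}\tilde\lambda$ annihilates all even polynomials, and is odd. ∎

### C.2 Proof of Theorem 1

Let $\mathcal H^k$ denote Hausdorff measure. We use two standard facts about a convex open subset of $\mathbb R^N$.

- The zero set of a nonzero real-analytic function is a countable union of analytic submanifolds of dimension less than $N$ (Krantz and Parks, 2002, Chapter 6). If it contains no hypersurface, it is therefore $\mathcal H^{N-1}$-null.
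- A continuous function taking both signs has a zero set of positive $\mathcal H^{N-1}$-measure. To see this, project along a segment joining a positive point to a negative one.

**Lemma 9** (Dividing out the mirrors). *Let $\mu\ne0$ and $\nu$ be compactly supported, with no common factor. Up to the change $(\omega,c)\mapsto(-\omega,-c)$, their common mirrors use pairwise disjoint sets of coordinates. Moreover $F_\mu=E\prod_M\phi_M$, where the product runs over these mirrors, $E$ is entire, and $\{E=F_\nu=0\}\cap\Omega$ is $\mathcal H^{2d-1}$-null.*

*Proof.* Suppose the coordinate sets $I,I'$ of two common mirrors intersect. The support of $\mu$ contains two distinct points exchanged by the first mirror. They differ exactly in the coordinates of $I$. Their $I'$-parts are distinct points on the line of the second mirror, so they differ in every coordinate of $I'$. Thus $I'\subset I$. By symmetry $I'=I$, and the two lines coincide.

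Both centres are the midpoint of the extreme points of the projected support, so they agree. Orient the two mirrors in the same way. Then $e^{-cs}\mu$ and $e^{-c's}\mu$ are both odd, so $c=c'$.

The factorization follows from (3). Suppose that $E$ and $F_\nu$ vanish on a hypersurface. By Theorem 3(b), some $\phi_M$ vanishes on it too. Then $F_\mu$ vanishes there to second order, contrary to Lemma 4. ∎

*Sufficiency.* For fixed $(a,b)$, the integrand in (3) has constant sign on $O$. So $|\beta|\le\alpha$ on $O$ gives $|F_\beta|\le|F_\alpha|$. Multiply by $|F_\rho|$.

*Necessity.* Choose factorizations $\mu=\rho\otimes\alpha$ and $\nu=\rho\otimes\beta$ with $I_0$ as large as possible. Since $F_\rho\neq0$ on a dense set, $\beta\preceq\alpha$. If $I_0$ contains all the coordinates, then $\alpha,\beta$ are numbers, and a change of sign finishes the proof.

Otherwise $\alpha$ and $\beta$ have no common factor, and Lemma 9 gives $F_\alpha=E\prod_M\phi_M$. Dominance implies that $F_\beta=0$ wherever $E=0$ in $\Omega$. By Lemma 9 and the second fact above, $E$ does not change sign on $\Omega$. After changing the signs of $\rho,\alpha,\beta$ if necessary, $E\ge0$. Hence $w_{\alpha\pm\beta}\ge0$ wherever all the $\phi_M$ are positive.

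Take all bandwidths equal to $\sigma$, so that $\phi_M=c+\sigma^{-2}\omega\cdot(v_I-m)$. On each compact subset of $O$, all the $\phi_M$ are positive for small $\sigma$. After dividing by the integral of the kernel, $w_{\alpha\pm\beta}(\cdot,\sigma)$ converges weakly to $\alpha\pm\beta$ as $\sigma\to0$. Therefore $\alpha\pm\beta\ge0$ on $O$, that is, $|\beta|\le\alpha$ on $O$. ∎

### C.3 Proof of Theorem 2

The measures $\mu=P-R$ and $\nu=Q-R$ are linearly independent and have mass zero. If $\mu$ were a product over two nonempty sets of coordinates, one factor would have mass zero. The marginal of $\mu$ on the other set would then vanish, contrary to the hypothesis. So $\mu$ and $\nu$ have no common factor.

Every common mirror has $c\ne0$. Indeed, if $c=0$, the marginal of $\mu$ on the coordinates outside $I$ vanishes. This forces $I=\{1,\dots,d\}$, and then $\mu$ is concentrated on a line.

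Write $F_\mu=E\prod_M\phi_M$ as in Lemma 9. We claim that $E(\cdot,b)$ changes sign for every $b\in(-\infty,0)^d$. Translate the data so that all the mirrors have centre zero. By (3), $E(\cdot,b)$ depends on $a$ only through the numbers $|\phi_M|$ and the coordinates used by no mirror. This is because each mirror contributes the factor $2\sinh(s_M\phi_M)/\phi_M$.

Let $a\sim\mathcal N(0,\operatorname{diag}(-2b))$. The $\phi_M$ are then independent normal variables, with means $c_M\ne0$ and variances $\tau_M>0$. They are also independent of the unused coordinates. Averaging over their signs gives
$$0=\mu(\mathbb R^d)=\mathbb E\,F_\mu(a,b)=\mathbb E\Big[E(a,b)\prod_M|\phi_M|\tanh\frac{c_M|\phi_M|}{\tau_M}\Big].$$
The product has a fixed strict sign almost surely, and $E(\cdot,b)\not\equiv0$. This proves the claim.

So the zero set of $E(\cdot,b)$ has positive $\mathcal H^{d-1}$-measure for every $b$. On the other hand, $\{E=F_\nu=0\}$ is $\mathcal H^{2d-1}$-null. Its section at $b$ is thus $\mathcal H^{d-1}$-null for almost every $b$, by Eilenberg's inequality (Federer, 1969, 2.10.25). For such $b$ there is a point where $F_\mu=0\ne F_\nu$, which gives $v'$. Exchanging $\mu$ and $\nu$ in this argument gives $v$.

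Finally, let $\theta_0=(\sigma,(v,\dots,v))$, so that $S(\theta_0)>0$. Up to a uniformly $O(1/n)$ term, $\hat S$ is a polynomial in sample means of bounded functions that are continuous in the parameters. Hence $\hat S\to S$ in probability, uniformly on the compact search set. Since $0\le k_\sigma\le1$, we also have $\hat s\le C$ for a constant $C$. With probability tending to one, the training maximizer $\hat\theta$ therefore satisfies
$$\hat S(\hat\theta)\ge\frac{\gamma}{\gamma+C}\hat S(\theta_0),\qquad\text{and so}\qquad S(\hat\theta)\ge\frac{\gamma\,S(\theta_0)}{2(\gamma+C)}>0.$$
On the test sample, $\sqrt n\,\hat S(\hat\theta)\to\infty$ in probability while the threshold stays bounded. The opposite ordering is handled in the same way, using $v'$. ∎

## D Details of Example 4: A Curved Mirror

**The Zero Curve.** For $\kappa>0$ and $z\in\mathbb C$,
$$\sum_{j\ge0}\frac{(-z)^j}{j!}\sum_{y=\pm\sqrt{\kappa+j}}y^{j-1}e^{zy}=0. \tag{8}$$
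The series converges absolutely, and the coefficient of $z^N$ is
$$\frac1{N!}\sum_{j=0}^N(-1)^j\binom Nj\sum_\pm\big(\pm\sqrt{\kappa+j}\,\big)^{N-1}.$$
For even $N$, the inner sum is zero. For odd $N$, the expression is an $N$-th finite difference of a polynomial of degree $(N-1)/2$, and so is zero. This proves (8).

Let $b\le0$, $z=\epsilon e^b$ and $a=z-\epsilon$. Substitute $y^2=\kappa+j$ in the $j$-th term of $F_{f_l}(a,b)$. The result is the integral of the left side of (8) against $\tfrac12e^{(b-l)\kappa}d\kappa$ on $(0,\infty)$. The interchange of sum and integral is justified because the absolute values of the terms of $f_l$ sum to at most $e^{|y|-ly^2}$. So both transforms vanish on the curve $a=\epsilon(e^b-1)$. Taking $b=0$ shows that $\int f_l=0$.

**Signs and Dominance.** Put $\theta=\epsilon e^l\le1/8$ and $N=\lfloor y^2\rfloor+1$. The sum in the definition of $f_l$ approximates $e^{-\theta y}$ with relative error at most
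$$\frac{|\theta y|^Ne^{2\theta|y|}}{N!}\le(\theta e^{1+2\theta})^N<\frac12.$$
Hence $f_l$ has the sign of $y$, and $f_l/r$ is bounded. So $p$ and $q$ are densities for small $\eta$. The ratio $f_2/f_1$ is positive and bounded, and tends to zero at infinity. In particular, (1) fails.

Choose $\delta$ with $\delta f_2/f_1\le1/2$. Both functions $f_1\pm\delta f_2$ have the sign of $y$, so their transforms are strictly increasing in $a$. These transforms vanish on the same curve, and therefore have the same sign everywhere. Their product $F_{f_1}^2-\delta^2F_{f_2}^2$ is nonnegative, so $Q$ is uniformly better than $P$. The same monotonicity shows that $F_{f_1}$ and $F_{f_2}$ have no zeros in $\Omega$ off the curve. ∎
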